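\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemm}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\kk}{\Bbbk}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hd}{d_{\mathrm{h}}}
\newcommand{\bos}{\triangleright}
\newcommand{\dd}{\mathrm{d}}

\title{Geometry of Transformers on Text:\\ Identifiability from a Near-Minimal Number of Tokens}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much text is needed to identify a Transformer language model. Consider a LLaMA-type decoder of width $d$ and depth $L$ whose weights have $D$ degrees of freedom modulo symmetry. For generic weights, we prove that the next-token distributions on any sufficiently diverse corpus of roughly $D/d+d^2/(2L)$ tokens determine all the weights up to symmetry. The corpus is fixed in advance and need not be random or designed. Both terms are necessary up to constants, and the bound is asymptotically sharp when the blocks dominate it. For the architecture of Llama~2~7B, $2.2$ million tokens suffice and $1.6$ million do not. If only one probability per context is observed, we show that any $D+1$ distinct contexts determine all the blocks after the first. The proofs use functional transcendence to reduce the softmax network to an algebraic one.
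\end{abstract}

\section{Introduction and Related Work}

The functions realized by a neural architecture form its \emph{neuromanifold}. A guiding principle of neuroalgebraic geometry is that the dimension of this space measures the amount of data that the architecture requires \citep{marchetti}. With this motivation, \citet{hmk} computed the generic fibers and the dimension of deep attention without normalization. They left open the softmax case, multiple heads and skip connections.

Much progress has followed. \citet{konda1} settled their conjecture for analytic normalizers. \citet{konda2} then showed that a complete LLaMA-type decoder is determined up to symmetry by its function on \emph{soft tokens}, that is, on arbitrary real combinations of the embeddings. The case of actual tokens is examined there only numerically. For actual tokens, \citet{chen} extract small decoders numerically from about a million designed queries, without a uniqueness theorem.

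These results do not say how much data identifies the model. The general tool for that purpose shows that an analytic family with $P$ parameters is determined by $2P+1$ \emph{generic} inputs \citep{sontag,sarangi,grohs}. It is inadequate for language models in two ways. First, a text is a discrete object and cannot be perturbed into general position. Second, each token returns a whole distribution, carrying $d$ real numbers, so one hopes to need $d$ times fewer tokens than parameters. Whether all these numbers are independent is a question of defectivity, in the spirit of \citet{ah}. The converse question of how many distributions can be fitted is studied for one layer by \citet{madden}.

In this work, we address both difficulties for a decoder with unknown embeddings, multi-head causal softmax attention, rotary positions, skip connections, RMSNorm and SwiGLU layers.

\subsection{Summary of Contributions}

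We first exhibit two obstructions to identifiability on a short corpus (Section~\ref{sec:lower}). One is the expected count of dimensions. The other is caused by normalization and is invisible to that count.

We then show that these are essentially the only obstructions. On every diverse corpus of comparable length, the neuromanifold has the full dimension $D$ (Section~\ref{sec:dim}). After $2d+1$ further tokens, its generic fibers consist only of the standard symmetries (Section~\ref{sec:id}). This is our main result.

Finally, we consider observing a single probability per context, as in the terms of the training loss (Section~\ref{sec:scalar}). Here $D+1$ contexts determine all the blocks after the first, with no hypothesis on the text.

Several ideas are borrowed. The transcendence input is the method of \citet{ax}; see also \citet{kirby}. Treating the exponentials as coordinates on a torus, and separating heads by their poles, is due in the soft-token setting to \citet{konda2}, and identification through poles goes back to \citet{fefferman}. Deducing global uniqueness from linear dependencies in a Jacobian is analogous to the use of stresses in rigidity theory \citep{connelly}.

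\section{Transformers on Text}

Fix a vocabulary size $v$, a depth $L$, a number of heads $H$, an even head dimension $\hd$, the width $d=H\hd$, and a number of neurons $m$. We assume throughout that
\[
H\ge 2,\qquad 2\le L\le d,\qquad m\ge d+6,\qquad v\ge d+2 .
\]
One token $\bos$ is the start token, and the others are \emph{ordinary}. A word $w=a_1\cdots a_n$ consists of ordinary tokens and is read with $a_0=\bos$ in front. We say that $a_j$ occurs at \emph{position} $j$. We write $w_j$ for the prefix of length $j$, and say that $w$ \emph{extends} each of $w_0=\varnothing,\dots,w_n=w$. A \emph{context} is a non-empty word, and its \emph{parent} is $w_{n-1}$.

Let $R\in\R^{\hd\times\hd}$ be a block-diagonal rotation whose angles are distinct positive algebraic numbers, such as the usual $10000^{-2i/\hd}$. By Lindemann's theorem, its eigenvalues and the ratios of any two of them are transcendental. Put $\cN(z)=z/\sqrt{1+|z|^2}$. This is RMSNorm with a positive stabilizer, after rescaling the state and absorbing the gains.

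The weights $\theta$ consist of embeddings $e_a\in\R^d$, an unembedding $U\in\R^{v\times d}$, and $L$ blocks. Each block has heads $Q_h,K_h,V_h,O_h^\top\in\R^{\hd\times d}$ and neurons $g_j,f_j,c_j\in\R^d$. Omitting the index of the block, we set
\[
A_{h,k}=Q_h^\top R^kK_h,\qquad W_h=O_hV_h,\qquad W=\textstyle\sum_h W_h,\qquad M_j=c_jf_j^\top .
\]
We call $A_{h,k},W_h,g_j,M_j$ the \emph{effective weights} of the block.

\begin{defn}
The \emph{states} of a word $w$ of length $n$ are $z_0(w)=e_{a_n}$ and, for the \emph{levels} $1\le r\le 2L$,
\begin{align}
z_r(w)&=z+\sum_{h=1}^H\sum_{j=0}^n\alpha_{hj}\,W_h\,x_{r-1}(w_j) &&(r\text{ odd}),\label{eq:att}\\
z_r(w)&=z+\sum_{j=1}^m s_j\,(g_j\cdot x)\,M_jx &&(r\text{ even}).\label{eq:mlp}
\end{align}
Here $x_r=\cN(z_r)$, $z=z_{r-1}(w)$, $x=x_{r-1}(w)$, and the weights are those of block $\lceil r/2\rceil$. The vector $(\alpha_{hj})_j$ is the softmax of the \emph{scores} $\psi_{hj}=x^\top A_{h,n-j}\,x_{r-1}(w_j)$, and $s_j=1/(1+e^{-g_j\cdot x})$. The next-token distribution $p_\theta(\cdot\mid w)$ is the softmax of the \emph{logits} $y(w)=Ux_{2L}(w)$.
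\end{defn}

This is the architecture of Llama~2~7B and 13B \citep{llama}. Its known symmetries are:
\begin{itemize}
\item an orthogonal change of coordinates of the states, and the addition of a common row to $U$;
\item a change of basis between $V_h$ and $O_h$, and one commuting with $R$ between $Q_h$ and $K_h$;
\item a rescaling between $f_j$ and $c_j$, and permutations of the heads and of the neurons of a block.
\end{itemize}
Weights related by these symmetries are \emph{equivalent}. Subtracting the dimension of the symmetries from the number of parameters leaves
\begin{equation}
D=(2v-1)d-\binom d2+L\left(4d^2-d\hd-d+m(3d-1)\right).
\end{equation}

\begin{defn}
A \emph{corpus} $\cC$ is the set of non-empty prefixes of $J$ words, called \emph{documents}. We write $N=|\cC|$. The \emph{neuromanifold} $\mathcal M_\cC$ is the image of the map $\theta\mapsto(p_\theta(\cdot\mid w))_{w\in\cC}$, and its dimension is the generic rank of this map.
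\end{defn}

Thus $N$ is the number of tokens in the documents, with shared prefixes counted once, and $\dim\mathcal M_\cC\le D$. A property holds for \emph{generic} weights if it holds outside a set of measure zero, which may depend on the corpus.

\section{Results}

\subsection{Obstructions}\label{sec:lower}

If $\dim\mathcal M_\cC<D$, then a generic fiber contains a continuum of inequivalent weights. This is forced on short corpora.

\begin{prop}\label{prop:lower}
If $N\ge d$ and $\dim\mathcal M_\cC=D$, then
\begin{equation}\label{eq:lower}
N\ \ge\ \frac Dd-(v-1-d)\qquad\text{and}\qquad N+1\ \ge\ \frac{d(d+1)}{4L+2}.
\end{equation}
\end{prop}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

The first bound is the softmax bottleneck \citep{yang}, and is approximately $v+L(3m+4d)$. The second arises because only the normalizations distinguish orthogonal changes of coordinates from general linear ones, and each normalization sees the inner product through a single number. For wide and shallow models the second bound is the larger, so their neuromanifolds are defective on a long range of corpus sizes.

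\subsection{Dimension}\label{sec:dim}

Some condition on the text is needed, since a token that never occurs has an invisible embedding. We use the following one.

\begin{defn}\label{def:diverse}
A corpus is \emph{diverse} if:
\begin{enumerate}
\item[(D1)] every ordinary token occurs at two different positions, and in some document is followed (not necessarily immediately) by four different tokens;
\item[(D2)] at least $d+5$ tokens occur at $3\lceil m/d\rceil+3$ different positions each;
\item[(D3)] there are disjoint sets of ordinary tokens $\mathcal V_1,\dots,\mathcal V_J$, with $\mathcal V_i$ occurring in document $i$, such that $\sum_i\max(|\mathcal V_i|-3\hd,0)\ge 3d+5$.
\end{enumerate}
\end{defn}

For example, (D3) holds if one document contains $3(d+\hd)+5$ different ordinary tokens. Diversity persists when arbitrary text is added.

\begin{thm}\label{thm:dim}
If $\cC$ is diverse and
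\begin{equation}\label{eq:N0}
N\ \ge\ N_0:=L(3m+4d)+\frac{d^2}{2L-2}+2v+d+3\hd(L+J),
\end{equation}
then $\dim\mathcal M_\cC=D$.
\end{thm}
\begin{proof}
We summarize the argument of Appendix~\ref{app:dim}. The exponentials evaluated by the network on the corpus are algebraically independent functions of $\theta$. When computing the rank of the Jacobian, we may therefore prescribe the attention patterns and the activations independently of the weights. We assign to each sublayer its own contexts, and switch off the later sublayers there by using the start token as an attention sink \citep{xiao}. The Jacobian becomes block triangular.
\end{proof}

\subsection{Identifiability}\label{sec:id}

The following is our main theorem. The competing weights $\theta'$ are not assumed to be generic or close to $\theta$.

\begin{thm}\label{thm:main}
Let $\cC_0$ be a diverse corpus satisfying \eqref{eq:N0}. Let $\cC\supset\cC_0$ be a corpus containing $2d+1$ further contexts with distinct parents. For generic $\theta$, every $\theta'$ with $p_{\theta'}(\cdot\mid w)=p_\theta(\cdot\mid w)$ for all $w\in\cC$ is equivalent to $\theta$.
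\end{thm}
\begin{proof}
We summarize the argument of Appendices~\ref{app:compare} and~\ref{app:main}. A second solution $\theta'$ extends to a local analytic function of $\theta$. By Theorem~\ref{thm:dim}, the further contexts create linear dependencies in the Jacobian, and these are the same for both networks. By Ax's lemma, the dependencies force the exponentials of one network to be monomials in those of the other. We then compare poles and remove the sublayers one at a time.
\end{proof}

One can obtain $\cC$ by appending any $2d+1$ tokens to a longest document. If the documents are long on average, so that $3\hd J\le N_0/2$, then $N_0$ is within an absolute constant factor of the larger bound in \eqref{eq:lower}. The ratio tends to $1$ when the first term of \eqref{eq:N0} dominates the others.

For Llama~2~7B we have $v=32000$, $d=4096$, $m=11008$ and $L=H=32$, so that $D\approx 6.71\cdot10^9$. No corpus of $1.6$ million tokens identifies the weights. With at most $550$ documents, Theorem~\ref{thm:main} needs fewer than $2.2$ million. For the six-block architecture of \citet{chen}, it needs one document of about $6200$ tokens.

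\subsection{One Probability per Context}\label{sec:scalar}

Lastly, suppose that for each context $w$ we see only the probability of one token $b_w$, for instance the token that follows $w$ in the text.

\begin{thm}\label{thm:scalar}
Take any set of more than $D$ contexts and any tokens $b_w$. For generic $\theta$, let $\theta'$ satisfy $p_{\theta'}(b_w\mid w)=p_\theta(b_w\mid w)$ for all these contexts. Then, up to equivalence, $\theta'$ and $\theta$ have the same effective weights in blocks $2,\dots,L$, and the same unembedding up to a permutation of its rows.
\end{thm}
\begin{proof}
See Appendix~\ref{app:scalar}.
\end{proof}

This applies even to a text that repeats a single token. For such a text the embeddings and the first block cannot be identified, so their exclusion is necessary. The threshold exceeds the number of identified degrees of freedom only by those of the excluded part, which is $5\%$ of $D$ for Llama~2~7B.

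\section{Conclusions and Future Work}

We have turned the dimension of the neuromanifold into a count of tokens. A generic deep Transformer is determined by its predictions on about $D/d$ tokens of diverse text, with a correction of order $d^2/L$ due to normalization.

The results concern exact outputs, generic weights and a known architecture. They provide neither an efficient algorithm nor a stability bound, and they do not certify any particular trained model. We have not treated grouped queries or tied embeddings. It also remains to close the gap between \eqref{eq:lower} and \eqref{eq:N0}, and more generally to compute $\dim\mathcal M_\cC$ for every corpus.

\appendix
\section{Proofs of Theoretical Results}

We always normalize the last row of $U$ to zero and omit it, so that logits and probabilities determine each other. Let $U^\circ$ consist of the first $d$ rows. We write $x_a=\cN(e_a)$ and $S_h=A_{h,0}+A_{h,0}^\top$. Over any field, $|z|^2$ means $z\cdot z$.

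\subsection{Proof of Proposition~\ref{prop:lower}}\label{app:lower}

The logits form a $(v-1)\times N$ matrix of rank at most $d$. Hence $D\le d(v-1+N-d)$, which is the first bound.

For the second, change the coordinates of the states so that $U^\circ=I$. The normalization becomes $z/\sqrt{1+z^\top\Sigma z}$, where the positive definite matrix $\Sigma$ is a new parameter. We call this the \emph{metric parametrization}. It has $D+L(d\hd+d+m)$ parameters, and the symmetries inside heads and neurons account for the second summand. A variation $\delta\Sigma$ alone affects the logits only through the $(2L+1)(N+1)$ numbers $z_r(w)^\top\delta\Sigma\,z_r(w)$, with $w\in\cC\cup\{\varnothing\}$. If these are fewer than $d(d+1)/2$, the Jacobian has an additional kernel vector, and its rank is less than $D$. \qed

\subsection{Independence of the Exponentials}\label{app:indep}

Let $\MM$ be the field of meromorphic functions on a small complex ball around a real point of parameter space. We distinguish the gradient $\nabla\phi$ of a function from its K\"ahler differential $\dd\phi\in\Omega_{\MM/\C}$. Linear dependence of K\"ahler differentials is equivalent to \emph{algebraic} dependence of the functions. For holomorphic $u$, put
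\[
\omega_u=e^{-u}\,\dd(e^u)-\dd u .
\]
This form is $\Q$-linear in $u$, vanishes on constants, and is killed by the linear map $\dd\phi\mapsto\nabla\phi$.

\begin{lemm}[\citealp{ax}]\label{lem:ax}
If $u_1,\dots,u_n$ are $\Q$-linearly independent modulo constants, then the $\omega_{u_i}$ are linearly independent over $\MM$.
\end{lemm}
\begin{proof}
The Lie derivatives along the coordinate vector fields kill each $\omega_u$. So a shortest linear relation, normalized to have one coefficient equal to $1$, has constant coefficients. Expanding them in a $\Q$-basis gives $\sum_j\gamma_j\,\dd\mu_j/\mu_j=\dd\phi$, where the $\gamma_j\in\C$ are $\Q$-independent and the $\mu_j$ are non-trivial monomials in the $e^{u_i}$. Such an identity forces all $\mu_j$ to be constant \citep[Proposition~4]{rosenlicht}, contrary to the hypothesis.
\end{proof}

A \emph{tower} consists of holomorphic coordinates $\theta$ and a finite list of holomorphic \emph{exponents}, each algebraic over the field generated by $\theta$ and the exponentials of the preceding ones. These exponentials are the \emph{gates}. The \emph{field} $\KK$ of the tower is the algebraic closure inside $\MM$ of $\C(\theta,\text{gates})$. We write $\Lambda$ for the $\Q$-span of the exponents modulo constants. By Lemma~\ref{lem:ax} and induction along the list,
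\begin{equation}\label{eq:basis}
\text{the }\dd\theta_i\text{ and the }\omega_u,\text{ for }u\text{ in a basis of }\Lambda,\text{ form a basis of }\Omega_{\KK/\C}.
\end{equation}
In particular, independent exponents have algebraically independent gates over $\C(\theta)$.

A vector is \emph{generic over} a field if its coordinates are algebraically independent over it. We will use the following \emph{counting principle}: if $n$ vectors are jointly generic over a field, one of them stays generic over any given extension of transcendence degree less than $n$.

On a finite prefix-closed set of words, the network defines a tower with the following exponents.
\begin{itemize}
\item Level $1$: $x_a^\top(A_{h,k}x_b-A_{h,0}x_a)$, for each head and each triple $(a,b,k)$ such that $b$ occurs $k\ge1$ positions before $a$. These may be shared by several words.
\item Odd levels $r\ge3$: $\psi_{hj}-\psi_{hn}$, for each word $w$ of length $n$, each head, and $j<n$.
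\item Even levels: $g_j\cdot x_{r-1}(w)$, for each word and each neuron.
\item Level $2L+1$, used only in Appendix~\ref{app:scalar}: the $v-1$ logits of each word.
\end{itemize}
Given $w$, let $\kk$ be the field of the subtower formed by level $1$ and by levels $2,\dots,2L$ of the words not extending $w$. Let $\kk_r$ be obtained by adding the exponents of $w$ up to level $r$.

\begin{lemm}\label{lem:free}
These exponents are $\Q$-linearly independent modulo constants. For $r\ge2$, the state $z_r(w)$ is generic over $\kk$. In particular, for fixed $r\ge 2$ the vectors $x_r(w)$ are jointly generic over $\C(\theta)$.
\end{lemm}
\begin{proof}
We use induction on the level, truncating the towers accordingly. A linear relation holds on the whole real parameter space. By setting weights of its highest level to zero, we reduce to a relation, without constant term, within one head, one neuron, or one row of $U$.

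At level $1$, the vectors $Q_hx_a$ and $K_hx_a$ are jointly generic. So a relation gives a rational polynomial vanishing at $R$, and is trivial.

At level $2$, we must show that the $x_1(w)$ are $\Q$-independent. Write $z_1(w)=e_a+\mu(w)$. As a function of the gates, $e_a\cdot\mu(w)$ has poles along the softmax denominators of $w$, and these determine $w$. Therefore the quadratic polynomials $1+|e_a+t\mu(w)|^2$ in $t$ are pairwise non-proportional for generic weights. They have no real roots, so their square roots are linearly independent over $\C(t)$. Scaling all $O_h$ by $t$ proves the claim.

For even $r$, the state $z_r(w)$ is a surjective affine function of the indeterminates $s_j$, so it is generic. For odd $r\ge3$, it has the form $z+\widetilde W\cN(z)+\gamma$, where $\widetilde W,\gamma$ are defined over $\kk(\alpha)$ and $z$ is generic over $\kk(\alpha)$. The Jacobian in $z$ tends to $I$ at infinity, so $z_r(w)$ is generic too. Finally, for $r\ge2$ the exponents of one head, neuron or row at level $r+1$ are linearly independent polynomials in the jointly generic vectors $x_r(w)$.
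\end{proof}

\subsection{Proof of Theorem~\ref{thm:dim}}\label{app:dim}

We prove a stronger statement, which is needed later.

\begin{prop}\label{prop:rank}
Let $\cC$ be diverse, and let $a,b$ be ordinary tokens, possibly equal. For generic weights:
\begin{enumerate}
\item[(a)] The gradients of the $z_2(w)$, for $w\in\cC$ not ending in $a$ or $b$, span those of all embeddings and of the effective weights of the first block.
\item[(b)] With the embeddings held fixed, the gradients of the level-$1$ exponents involving neither $a$ nor $b$ span those of the $A_{h,k}$ of the first block.
\item[(c)] If $N\ge N_0$, the Jacobian of the logits has rank $D$, even after deleting any one context.
\end{enumerate}
\end{prop}

A \emph{chain} is a set of contexts ordered by extension. The \emph{excess} of a family of disjoint chains of sizes $\ell_i$ is $\sum_i\max(\ell_i-3\hd,0)$.

\begin{lemm}\label{lem:chains}
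Given chains of excess at least $2d$, one can assign to each element $w$ at most $\hd$ earlier elements $q$ of its chain, called its keys, with the following property. For generic $Q,K$ and generic vectors $x(w)$, the only solutions $(\delta Q,\delta K)$ of the equations
\begin{equation}\label{eq:keys}
x(w)^\top\,\delta(Q^\top R^{|w|-|q|}K)\,x(q)=0
\end{equation}
are infinitesimal symmetries.
\end{lemm}
\begin{proof}
Cut off one chain of size $3\hd$. Cut the rest into two families, each with $\sum_i\max(\ell_i-\hd,0)\ge d-\hd$. In these two families, the keys of $w$ are its $\hd$ nearest predecessors, or all predecessors if there are fewer. It suffices to find one complex choice of the $x(w)$ that works.

In the first family, take $x(w)$ generic in $\ker Q$. Each element with $\hd$ keys gives $\delta Q\,x(w)=0$, so $\delta Q=\Gamma^\top Q$ for some $\Gamma$. In the second family, take $x(w)$ generic in $\ker K$. Each element that is a key $\hd$ times gives $\delta K\,x(q)=0$, so $\delta K=\Gamma'K$.

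In the separate chain, let the first $\hd$ elements be the keys of each of the other $2\hd$. Let $Kx(q)$ run through an eigenbasis of $R$, with eigenvalues $\lambda_j$, and let $Qx(w)$ run twice through the dual basis. Then $\Gamma_{ij}\lambda_j^k+\lambda_i^k\Gamma'_{ij}=0$ for two different values of $k$. For $i\ne j$, the ratio $\lambda_i/\lambda_j$ is not a root of unity. Hence $\Gamma=-\Gamma'$ is diagonal, as required.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
Regard the gates in \eqref{eq:att} and \eqref{eq:mlp} as independent variables. Define the \emph{formal Jacobian} by the chain rule and the identities
\[
\delta s_j=s_j(1-s_j)\,\delta(g_j\cdot x),\qquad \delta\alpha_{hj}=\alpha_{hj}\Big(\delta\psi_{hj}-\sum_i\alpha_{hi}\delta\psi_{hi}\Big).
\]
Its minors are analytic and algebraic in the weights and the positive gates. By Lemma~\ref{lem:free}, a non-zero minor remains non-zero when the actual gates are substituted. It therefore suffices to bound the rank from below at one point, or at a limit of points after rescaling rows. By analyticity, the $s_j$ may take any real values.

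The formal Jacobian is equivariant under linear changes of coordinates, so we may use the metric parametrization and let $\Sigma\to0$. Then
\[
x=z,\qquad \delta x=\delta z-\tfrac12(z^\top\delta\Sigma\,z)\,z .
\]
Let $\mathbf b_1,\dots,\mathbf b_d$ be the standard basis. Put $e_\bos=0$, and in every block put $g_j=f_j=\mathbf b_d$ and $c_j=\mathbf b_j$ for $j<d$. All unspecified weights and gates are generic. Any $d$ of the $c_j$ in a block are then independent, and all states of $\varnothing$ vanish.

A neuron is \emph{off} at a word if $s_j=0$, and a head is off if $\alpha_{h0}=1$. In both cases it adds nothing to the state, and its variation does not depend on the word. Consider a variation in the kernel, so that $\delta x_{2L}(w)=0$ and $\delta U\,x_{2L}(w)=0$ for all contexts used. We show that it is an infinitesimal symmetry.

The steps below use disjoint sets of contexts. Those for Steps 2 and 3 are selected first and do not end in $a$ or $b$. For (c), let $a=b$ be the last token of the deleted context. The level-$1$ attention patterns are fixed in Step 2. Whatever they are, $(g_j\cdot z_1(w))(f_j\cdot z_1(w))\neq0$ for every context, as one sees by setting $O_h=0$.

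\emph{Step 1: the metric.} Take $\lceil d(d-1)/(2L-2)\rceil$ contexts. At each, switch off the heads above level $1$ and the neurons with $j\ge d$. Choose the other $s_j$ so that block $\ell$ adds $t\zeta_\ell$ to the state, with $\zeta_\ell$ generic in $\mathbf b_d^\perp$. Put $\bar\zeta_\ell=\zeta_1+\dots+\zeta_{\ell-1}$. The last coordinate of the state is a non-zero constant, and its variation is $O(t)$. Thus, in block $\ell$, the variation $\delta(g_j\cdot x)$ is a non-zero multiple of $t^2\bar\zeta_\ell^\top\delta\Sigma\bar\zeta_\ell$, up to $O(t)$. The leading coefficient of $\delta x_{2L}$, that of $t^4$, is a non-zero multiple of
\[
\sum_{\ell=2}^L\big(\bar\zeta_\ell^\top\,\delta\Sigma\,\bar\zeta_\ell\big)\sum_{j<d}\zeta_{\ell j}^2\,\mathbf b_j .
\]
Since $L\le d$, the $L-1$ inner sums are independent. Dividing these rows by $t^4$ and letting $t\to\infty$, each context makes $\delta\Sigma$ vanish at $L-1$ generic points of $\mathbf b_d^\perp$. So it vanishes on $\mathbf b_d^\perp$.

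At $d$ more contexts, let level $2$ add $t\zeta$ with $\zeta$ generic in $\R^d$, and switch off all later levels. The leading coefficient is now a multiple of $(\zeta^\top\delta\Sigma\zeta)\zeta$. Hence $\delta\Sigma=0$. No other context will attend to the contexts of this step above level $1$, so no other row depends on $t$.

\emph{Step 2: level $1$.} All later levels are off at the contexts of this step. By (D1), choose distinct helper tokens $\tilde a,\tilde b\notin\{a,b\}$ that follow $a$ and $b$ respectively. Avoiding these tokens, choose $d+1$ \emph{frequent} tokens from (D2). The remaining tokens of (D3) give chains of excess at least $2d$ whose elements have distinct last tokens. We use four kinds of contexts.
\begin{enumerate}
\item[(i)] For each ordinary token other than $a,b$, one context ending in it, with all heads off.
\item[(ii)] For each frequent token, up to two contexts ending in it, in which a set $I$ of heads attends only to the last position and the others are off.
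\item[(iii)] The elements of the chains, attending uniformly to $\bos$ and to their keys.
\item[(iv)] For each helper, one context ending in it that attends only to an occurrence of $a$, respectively $b$.
\end{enumerate}
By (D1) and (D2), we can give different lengths to those contexts in this list that have the same last token. They then have different gates for $\bos$. The patterns are realized simultaneously as $t\to\infty$ by giving the value $t^2$ to the gates for $\bos$ of the heads that are off, $t$ to the gates used in (iii) and (iv), and $1/t$ to all others.

Put $\gamma=\delta z_{2L}(\varnothing)$. The contexts (i) give $\delta U=0$ and $\delta e_{a'}=\delta e_\bos-\gamma$ for ordinary $a'\neq a,b$. The contexts (ii) then give
\[
\sum_{h\in I}(\delta W_h\,e_{a'}-W_h\gamma)=0 .
\]
Use $\hd$ contexts with $I=\{h\}$ for each $h$. They show that the image of $\delta O_h$ lies in that of $O_h$, so $\delta O_h=0$ after subtracting a symmetry. Use $d+1$ contexts in which $I$ contains all heads. They give $\delta V_he_{a'}=V_h\gamma$ at affinely independent points, so $\delta V_h=0$ and $\gamma=0$. Since $\gamma$ is obtained from $\delta e_\bos$ by applying the invertible matrices $I+W$ of the blocks, $\delta e_\bos=\delta e_{a'}=0$. The contexts (iv) give $\delta e_a=\delta e_b=0$.

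In a context (iii), the keys have linearly independent values, while $\bos$ has zero value and zero score variation. So the equations \eqref{eq:keys} hold for each head, and Lemma~\ref{lem:chains} applies. This also proves (b).

\emph{Step 3: even levels.} We proceed upwards through the levels $r\ge2$, so that $\delta z_{r-1}=0$ on all words. At the contexts assigned to level $r$, all levels other than $1,2,r$ are off. The equation is then $\delta z_r(w)=0$. For $r\ge3$, the inputs $x=z_{r-1}(w)$ are jointly generic, thanks to the gates of level $2$.

Let $r$ be even. For each $j$, use one context with $s_j=1$ and all other neurons off. It shows that $\delta c_j$ is parallel to $c_j$, so $\delta c_j=0$ after subtracting a symmetry. A context with at most $d$ active neurons now gives, for each of them,
\[
(\delta g_j\cdot x)(f_j\cdot x)\big(1+(1-s_j)\,g_j\cdot x\big)+(g_j\cdot x)(\delta f_j\cdot x)=0 .
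\]
Suppose that neuron $j$ is active at $2d$ contexts whose inputs form two bases. For generic $s_j$, these equations force $\delta g_j=\delta f_j=0$, as one sees by letting $s_j\to\infty$ on the first basis.

For $r\ge4$, we use $2m$ contexts, activating cyclic intervals of $d$ neurons. For $r=2$, we use $2\lceil m/d\rceil$ sets of $d$ contexts ending in distinct frequent tokens. Each set gives a basis, again by setting $O_h=0$. Condition (D2) supplies all the contexts needed for $r=2$. Steps 2 and 3, applied to a single block with $\delta\Sigma=0$, prove (a).

\emph{Step 4: odd levels $r\ge3$.} As in (ii), but with $\gamma=0$, we get $\delta W_h=0$ from $2d$ contexts. As in (iii), chains of excess $2d$ determine the queries and keys. The contexts not reserved for the first block split into at most $J$ chains. Cutting the required $L-1$ families from them consecutively consumes at most $2d(L-1)+3\hd(L-1+J)$ contexts.

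It remains to count. Level $1$ uses at most $2v+2d$ contexts and level $2$ at most $3m+2d$. The later levels use at most $(L-1)(3m+4d)+3\hd(L-1+J)$. Together with Step 1 and the deleted context, the total is at most $N_0$. This proves (c).
\end{proof}

\subsection{Comparing Two Networks}\label{app:compare}

We return to the normalization $\cN$, and use the orthogonal symmetry to restrict to the linear space of weights with $U^\circ$ upper triangular. Lemma~\ref{lem:free} and its proof remain valid. Quantities belonging to a second network carry a prime.

\begin{lemm}\label{lem:germ}
Let $\Phi$ be a non-constant real analytic map between Euclidean spaces. For almost every $\theta_*$ and every $\theta'_*$ with $\Phi(\theta'_*)=\Phi(\theta_*)$, there is a local analytic diffeomorphism $\Psi$ with $\Psi(\theta_*)=\theta'_*$ and $\Phi\circ\Psi=\Phi$.
\end{lemm}
\begin{proof}
Let $\rho$ be the generic rank. The image of the points of smaller rank has zero $\rho$-dimensional Hausdorff measure \citep[3.4.3]{federer}. Cover the other points by countably many open sets on which $\Phi$ is a submersion onto an analytic $\rho$-manifold. The points where two of these manifolds meet with different germs also form a null set. For almost every $\theta_*$, its image avoids both null sets. Then $\Phi$ is a submersion onto the same germ at $\theta_*$ and at $\theta'_*$, and the constant rank theorem applies.
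\end{proof}

From now on $\theta'=\Psi(\theta)$, and $U^\circ$ is invertible at $\theta_*$. Both networks define towers in $\MM$, and all the preceding results apply to both. It suffices to prove the desired equalities in $\MM$ and evaluate them at $\theta_*$.

By \eqref{eq:basis}, a $\C$-derivation $\delta\colon\KK\to\MM$ is freely determined by $\delta\theta$ and by its \emph{shift} $\varepsilon(u)=e^{-u}\delta(e^u)-\delta u$, a $\Q$-linear function on $\Lambda$. We call $\delta$ \emph{admissible} if its shift is rational-valued. A finite set $F\subset\KK$ \emph{controls} $\phi\in\KK$ if every admissible derivation killing $F$ kills $\phi$. Taking zero shift, we see that this implies $\nabla\phi\in\operatorname{span}\nabla F$. Control is transitive.

\begin{lemm}\label{lem:transfer}
Let $\KK,\KK'$ be the fields of two towers, and let $F\subset\KK\cap\KK'$.
\begin{enumerate}
\item[(a)] Every element of $\KK$ controlled by $F$ lies in $\KK'$. If an exponent $u$ and its gate are both controlled, then $u\in\Lambda'$.
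\item[(b)] Every admissible derivation of $\KK'$ agrees with some admissible derivation of $\KK$ on all controlled elements.
\end{enumerate}
\end{lemm}
\begin{proof}
Write $F=\{\phi_i\}$ and $\Gamma=\Lambda\cap\Lambda'$, and let $\omega_\Gamma$ denote the $\MM$-span of the $\omega_u$ with $u\in\Gamma$. If $\sum\gamma_i\nabla\phi_i=0$, then by \eqref{eq:basis} the form $\sum\gamma_i\dd\phi_i$ lies in both $\omega_\Lambda$ and $\omega_{\Lambda'}$. By Lemma~\ref{lem:ax}, it lies in $\omega_\Gamma$.

Now prescribe a shift and values $\delta\phi_i$. This is a linear system for $\delta\theta$, whose compatibility conditions are given by the forms just considered. They involve only the restriction of the shift to $\Gamma$. In particular, every rational shift vanishing on $\Gamma$ belongs to a derivation killing $F$. This proves the second claim of (a).

If $\phi$ is controlled, write $\nabla\phi=\sum\gamma_i\nabla\phi_i$. The form $\dd\phi-\sum\gamma_i\dd\phi_i$ lies in $\omega_\Lambda$ and is annihilated by all those shifts, so it lies in $\omega_\Gamma$. Hence $\dd\phi\in\MM\,\dd\KK'$, and $\phi\in\KK'$. For (b), take the values on $F$ and the shift on $\Gamma$ from the given derivation. They satisfy the compatibility conditions, and they determine the value on $\phi$.
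\end{proof}

We will repeatedly use the following reduction. Suppose that $F$ lies in the field $\kk$ of a subtower. For a fixed rational shift, $\delta F=0$ is a linear system for $\delta\theta$ over $\kk$, and its solutions are affine combinations of solutions over $\kk$. Two solutions differ by a derivation of zero shift, so they agree on every function with gradient in $\operatorname{span}\nabla F$. Therefore, when testing control by $F$ together with such functions, \emph{we may assume that $\delta\theta$ is defined over $\kk$}. Then $\delta$ preserves $\kk$ and the field of every larger subtower.

Both \eqref{eq:att} and \eqref{eq:mlp} are \emph{mixtures}, by which we mean expressions
\begin{equation}\label{eq:mix}
o+\sum_\nu\sum_j\alpha_{\nu j}\,p_{\nu j},\qquad \alpha_{\nu j}=\xi_{\nu j}/Z_\nu,\qquad Z_\nu=\sum_j\xi_{\nu j}.
\end{equation}
Each \emph{unit} $\nu$ has a reference \emph{option} $j$ with $\xi_{\nu j}=1$ and $p_{\nu j}=0$, and at least one option with $p_{\nu j}\ne0$. A neuron has two options. The options of a head are the positions, the last being the reference. In that case $o=z+Wx$ and $p_{hj}=W_h(x_{r-1}(w_j)-x)$.

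\begin{lemm}\label{lem:mix}
Consider mixtures whose coefficients $o,p_{\nu j}$ are defined over a field $\kappa$.
\begin{enumerate}
\item[(a)] Let the gates be algebraically independent over $\kappa$. Let $\delta$ preserve $\kappa$, with $\delta\xi_{\nu j}/\xi_{\nu j}\in\kappa$. If $\delta$ kills the mixture, it kills all coefficients and gates.
\item[(b)] Let two mixtures with equally many gates be equal. Suppose that the $\xi'$ are algebraically independent over $\kappa$, and that each $\xi$ is a $\kappa$-multiple of a monomial in the $\xi'$ with rational powers. Then, after reordering the units, there are bijections $\sigma_\nu$ of options such that $\alpha_{\nu j}=\alpha'_{\nu,\sigma_\nu j}$ and
\begin{equation}\label{eq:vertices}
o+\sum_\nu p_{\nu,j_\nu}=o'+\sum_\nu p'_{\nu,\sigma_\nu j_\nu}\quad\text{for every choice of options }(j_\nu).
\end{equation}
\end{enumerate}
\end{lemm}
\begin{proof}
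(a) Put $\tau_{\nu j}=\delta\xi_{\nu j}/\xi_{\nu j}$. The derivative of \eqref{eq:mix} is a polynomial in the non-reference $\alpha_{\nu j}$, with quadratic part $-\sum_\nu(\sum_j\tau_{\nu j}\alpha_{\nu j})(\sum_j\alpha_{\nu j}p_{\nu j})$. So $\tau=0$, and the remaining terms give the claim.

(b) Work in a Laurent polynomial ring over $\kappa$ in suitable roots of the $\xi'$. The least common denominator of the primed mixture is $\prod Z'_\nu$. This is clear in the variables $\xi'$, and coprimality persists after adjoining roots. So $\prod Z'_\nu$ divides $\prod Z_\nu$, whose Newton polytope must therefore have full dimension. Hence the $\xi$ are algebraically independent too, and by symmetry the two products agree up to an invertible element.

After changing the primed reference options, the products are equal. Their Newton polytope is a product of simplices, with one vertex for each term. The terms adjacent to the term $1$ are the gates, and two different gates belong to the same unit exactly when their product is not a term. This yields the bijections. Both mixtures are now affine functions of the same indeterminates $\alpha$, which gives \eqref{eq:vertices}.
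\end{proof}

\begin{lemm}\label{lem:qk}
For a generic head, every $A_k$ is a rational function of $A_1$ and $S$. If two generic heads satisfy $S'=S$ and $A'_1=A_k$ for some $k\ge1$, then $A'_i=A_i$ for all $i$.
\end{lemm}
\begin{proof}
All $A_k$ have the same column space and the same row space, and these two spaces meet trivially. So $A_0$ is determined by them and by $S$. Moreover, $A_{k+1}=A_kXA_1$ whenever $A_0XA_0=A_0$. This proves the first claim. In the second, we get $A'_0=A_0$. Hence $Q'^\top=Q^\top C$ and $K'=C^{-1}K$, with $CRC^{-1}=R^k$. The eigenvalues of $R$ are not roots of unity, so $k=1$ and $C$ commutes with $R$.
\end{proof}

Call a context $w$ \emph{redundant over} a set $T$ of contexts if no element of $T$ extends $w$ and $\nabla y(w)\subset\operatorname{span}\nabla y(T)$. Then $y(T)\subset\kk$, in the notation of Appendix~\ref{app:indep}.

\begin{lemm}\label{lem:control}
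Let $w$ have length $n$ and be redundant over $T$, and put $F=y(T)$. Then $F\cup y(w)$ controls $U$ and $z_{2L}(w)$. For $3\le r\le2L$, the set $F\cup z_r(w)$ controls $z_{r-1}(w)$, the exponents and gates of $w$ at level $r$, and:
\begin{itemize}
\item for even $r$, the weights $g_j$ and $M_j$;
\item for odd $r$, the matrices $W_h,S_h$ and the vectors $x_{r-1}(w_j)$ and $A_{h,n-j}x_{r-1}(w_j)$ for $j<n$.
\end{itemize}
\end{lemm}
\begin{proof}
We descend through the levels. At each one, the previous step gives $\nabla z_r(w)\subset\operatorname{span}\nabla F$, so we may assume that $\delta\theta$ is defined over $\kk$.

Let $z=z_{2L}(w)$ and $x=\cN(z)$. From $\delta(Ux)=0$ we get $\delta x=-\beta x$, where $\beta=(U^\circ)^{-1}\delta U^\circ$ is triangular. Equivalently, $\delta z=-\beta z-(z^\top\beta z)z$. Now $z$ is a surjective affine function of the $s_j$, and $\delta z$ has degree at most two in them. So $\beta$ is skew-symmetric, hence zero. Thus $\delta z=0$, and $\delta U=0$ since $x$ is generic over $\kk$.

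Next let $\delta z_r(w)=0$, and put $z=z_{r-1}(w)$ and $x=\cN(z)$. Apply Lemma~\ref{lem:mix}(a) over $\kk_{r-1}$. If $r$ is even, then $\delta z=0$ and $\delta g_j\cdot x$ is a rational constant. By genericity of $x$, we get $\delta g_j=0$, and then $\delta M_j=0$.

If $r$ is odd, put $x_j=x_{r-1}(w_j)$, which is defined over $\kk$ for $j<n$. The derivation kills $z+Wx$, all $W_h(x_j-x)$, and the gates. So $\gamma:=\delta z=-\delta(Wx_0)$ is defined over $\kk$, and
\begin{equation}\label{eq:irr}
\sqrt{1-|x|^2}\;W_h\big(\gamma-(x\cdot\gamma)x\big)+\delta W_h\,x=\delta(W_hx_0).
\end{equation}
The square root is irrational over $\kk(x)$, so its coefficient vanishes. This gives $\gamma=0$, then $\delta W_h=0$, and then $\delta x_j=0$, because the $W_h$ have no common kernel. Finally, $x^\top\delta A_{h,n-j}x_j-x^\top\delta A_{h,0}x$ is a rational constant, so both terms vanish identically in $x$.
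\end{proof}

Fix a set $C$ of contexts. Call $w\in C$ \emph{good} if it is redundant over some $T\subset C$ that contains $d$ contexts with distinct parents, each redundant over a subset of $T$. The states of these parents form a basis at each level $r\ge2$. By Lemmas~\ref{lem:control} and~\ref{lem:qk}, $y(T)$ then controls $U$, the effective weights of blocks $2,\dots,L$, and $x_{r-1}(\varnothing)$ for odd $r\ge3$.

\begin{prop}\label{prop:upper}
Suppose that $y(w)=\widetilde Ux'_{2L}(w)$ for all $w\in C$, where $\widetilde U$ is obtained from $U'$ by permuting the $v$ rows and renormalizing the last one to zero. Suppose that there are $d+1$ good contexts with distinct parents. Then, up to equivalence, $\widetilde U=U$ and the effective weights of blocks $2,\dots,L$ agree. Moreover, $z_2=z'_2$ on all prefixes of good contexts.
\end{prop}
\begin{proof}
Fix a good context $w$ of length $n$, and put $F=y(T)\subset\kk\cap\kk'$. By Lemma~\ref{lem:transfer}, the quantities listed before the proposition lie in $\kk'$.

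\emph{Step 1: the last normalization.} At level $2L$ we have $x=Bx'$, where $B=(U^\circ)^{-1}\widetilde U^\circ$ is defined over $\kk'$. Therefore
\[
z=Bz'/\sqrt{1+\chi(z')},\qquad \chi(z')=|z'|^2-|Bz'|^2 .
\]
Apply Lemmas~\ref{lem:control} and~\ref{lem:transfer} to $F\cup y(w)\subset\kk'_{2L}$. The exponents $g_j\cdot x_{2L-1}(w)$ are, up to constants, rational combinations of primed exponents, so they lie in $\kk'_{2L-1}$. Then so does $x_{2L-1}(w)$. Hence $z$ is a rational function, over this field, of roots of the primed gates of $w$ at level $2L$.

If $\chi\ne0$, the hypersurface $1+\chi(z')=0$ in the variables $s'_j$ is reduced and non-empty. It is invariant under translation by the kernel of the linear part of $s'\mapsto z'$, which contains a vector without zero entries. So none of its components is a hyperplane $s'_j\in\{0,1\}$. Adjoining roots of the gates ramifies only along these hyperplanes, so $1+\chi(z')$ cannot become a square. We conclude that $\chi=0$.

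Thus $B$ is orthogonal, and $UB=\widetilde U$ by genericity of $x'$. Since $U^\circ$ is triangular and $U^\circ U^{\circ\top}=\widetilde U^\circ\widetilde U^{\circ\top}$, the matrix $B$ is algebraic over $\C(U')$. We transform the primed states and weights by $B$. This changes neither the primed fields nor the exponents, and the primed embeddings and blocks remain independent coordinates. Now $z_{2L}(w)=z'_{2L}(w)$.

We descend through the levels $r\ge3$, assuming $z_r(w)=z'_r(w)$. Write $z=z_{r-1}(w)$, $x=\cN(z)$ and $P=1+|z|^2$. By the same two lemmas, applied to $F\cup z_r(w)\subset\kk'_r$, the exponents of $w$ at level $r$ lie in $\kk'_{r-1}$. Their gates are monomials as required in Lemma~\ref{lem:mix}(b), with $\kappa=\kk'_{r-1}$.

\emph{Step 2: even $r$.} As before, $x$ is defined over $\kk'_{r-1}$, so Lemma~\ref{lem:mix}(b) applies. After reordering the neurons, $g_j\cdot x=\pm g'_j\cdot x'$. If $I$ is the set of minus signs, then
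\[
z=z'+\frac1{P'}\sum_{j\in I}(g'_j\cdot z')(f'_j\cdot z')\,c'_j .
\]
Also $x=Ex'$ for a matrix $E$ over $\kk'$, so $z=Ez'/\sqrt{P'-|Ez'|^2}$. Since $z$ is rational in $z'$, this square root is a polynomial of degree at most one. Hence the irreducible quadric $P'$ divides the sum above. The $f'_j$ are independent variables, so $P'$ divides each summand, which is impossible unless $I$ is empty. Thus $z=z'$, $g_j\cdot x=g'_j\cdot x$ and $M_jx=M'_jx$. Since $x=x'$ is generic over $\kk'$, the weights agree.

\emph{Step 3: odd $r$, the coefficients.} Put $x_j=x_{r-1}(w_j)$. We show that $x$ and the $x_j$ are defined over $\kk'_{r-1}$. Let $\xi'$ be a primed gate of $w$ at level $r$. Transfer the derivation $\xi'\partial/\partial\xi'$ of $\kk'_r$ over $\kk'_{r-1}$ by Lemma~\ref{lem:transfer}(b). The resulting $\delta$ kills $F$, the effective weights of level $r$, and the exponents
\[
\frac{z^\top A_{h,n-j}x_j}{\sqrt P}-\frac{z^\top S_hz}{2P}.
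\]
We may assume that $\delta\theta$ is defined over $\kk$. It suffices to prove $\delta z=\delta x_j=0$.

Write the preceding level as $z=o+\sum_is_ip_i$ over $\kk_{r-2}$. Then $\delta z$ is a polynomial in $s$ whose quadratic part has the form $-\sum_i\tau_is_i^2p_i$. Since $\sqrt P$ is irrational in $s$, the two terms of each exponent are killed separately. The second gives
\[
P\;z^\top S_h\delta z=(z^\top S_hz)(z\cdot\delta z).
\]
As $P$ is irreducible and does not divide $z^\top S_hz$, we have $z\cdot\delta z=\mu P$ with $\mu$ affine in $s$. The coefficients of $s_i^3$ show that the linear part of $\mu$ is $-\sum\tau_is_i$. Those of $s_i^2s_l$ then give $\tau_l|p_i|^2+\tau_i\,p_i\cdot p_l=0$ for $i\ne l$. The Gram determinant of $p_i,p_l$ is non-zero, so $\tau=0$. Evaluating at $z=0$ shows that $\mu=0$.

So $\delta z$ is affine in $s$ and orthogonal to $z$, which means that $\delta z=\beta z$ with $\beta$ skew-symmetric. The displayed equation now says that $\beta$ commutes with every $S_h$. A generic $S_h$ has rank $2\hd$ and simple non-zero eigenvalues. Therefore $\beta$ kills its image, which contains the rows of $Q_h$. These rows span the whole space as $h$ varies, so $\delta z=0$. The first terms of the exponents now give $K_h\delta x_j=0$ for all $h$, so $\delta x_j=0$.

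\emph{Step 4: odd $r$, the comparison.} By Lemma~\ref{lem:mix}(b), after reordering the heads there are permutations $\sigma_h$ of $\{0,\dots,n\}$ with
\begin{equation}\label{eq:attcomp}
W_h(x_j-x_i)=W'_h(x'_{\sigma_hj}-x'_{\sigma_hi}),\qquad z+Wx=z'+\sum_hW'_hx'_{\sigma_hn}.
\end{equation}
The $W_h$ and $x_0$ are defined over $\kk'$. So $x$, and then $z-z'$, are affine functions of $x'$ over $\kk'$. Now $z'=x'/\sqrt{1-|x'|^2}$ is irrational over $\kk'(x')$, hence so is $z=x/\sqrt{1-|x|^2}$. Both have trace zero over this field, so $z=z'$.

Taking $(j,i)=(n,0)$, we see that either $\sigma_hn=n$ and $W'_h=W_h$, or $\sigma_h0=n$. By the second identity in \eqref{eq:attcomp}, the $W_h$ of the latter kind sum to zero, so there are none. Consequently $W_hx_j=W_hx'_{\sigma_hj}$, and $x_j$ is defined over $\kk'$ for $j<n$. Comparing the exponents as polynomials in $x$ gives
\begin{equation}\label{eq:scores}
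S_h=S'_h,\qquad A_{h,n-j}\,x_j=A'_{h,n-\sigma_hj}\,x'_{\sigma_hj}\quad(j<n).
\end{equation}
This completes the descent, which ends with $z_2(w)=z'_2(w)$.

\emph{Step 5: queries and keys.} Fix an odd level $r\ge3$ and a head $h$. Let $\Pi_i$ be the projections with $\sum_i\Pi_i=I$ and $\ker\Pi_i=\ker W_i$. Step 4 gives $x_j=\sum_i\Pi_ix'_{\sigma_ij}$. Hence the vectors $x'_{r-1}(q)$, for $q$ a proper prefix of a good context, are jointly generic over $\C(\theta)$, as the unprimed ones are.

Let $X$ be the $d\times(d+1)$ matrix of these vectors at the $d+1$ distinct parents. By \eqref{eq:scores}, $A'_{h,1}X=Y$, where each column of $Y$ has the form $A_{h,k}\sum_i\Pi_ix'_{r-1}(q_i)$ with $k\ge1$. So each row of $Y$ is a linear syzygy, over $\C(\theta)$, of the signed maximal minors of the generic matrix $X$. By the Hilbert--Burch theorem \citep[Theorem~20.15]{eisenbud}, these syzygies are generated by the rows of $X$. Thus $A'_{h,1}$ is defined over $\C(\theta)$, and $A'_{h,1}X=Y$ is an identity of linear forms. Setting all the vectors equal gives $A'_{h,1}=A_{h,k}$, and Lemma~\ref{lem:qk} applies.

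Finally, for every good context, \eqref{eq:scores} is now an identity of linear forms over $\C(\theta)$. It gives $A_{h,n-j}=A_{h,n-\sigma_hj}$, so $\sigma_h$ is the identity and $x_j=x'_j$. Taking $r=3$ proves the last claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Apply Lemma~\ref{lem:germ} to the logits on $C=\cC$. By Proposition~\ref{prop:rank}(c), every context outside $\cC_0$ is redundant over $\cC_0$, even with one element of $\cC_0$ deleted. So the $d+1$ longest of the further contexts are good. Every context that is maximal under extension is good as well, with $T$ consisting of all the others. By Proposition~\ref{prop:upper}, the unembeddings and blocks $2,\dots,L$ agree, and $z_2=z'_2$ on $\cC$. It remains to treat the embeddings and the first block.

Let $F_{a,b}$ consist of the $z_2(w)$ for $w\in\cC$ not ending in $a$ or $b$, and put $F_a=F_{a,a}$. By Proposition~\ref{prop:rank}(a), $\nabla F_{a,b}$ spans every $\nabla z_2(w)$. For a context $w$ ending in $b$, we now let $\kk$ be the field of the exponents of levels $1,2$ of the words not ending in $b$. All gates of $w$ are algebraically independent over $\kk$. The state $z_1(w)$ is affine in the $\alpha_{hj}$, and $1+|z_1(w)|^2$ is an irreducible quadric in them, since $H\ge2$.

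\emph{Step 1: control.} Let $w$ end in $b$. Applying Lemma~\ref{lem:mix}(a) at levels $2$ and $1$, we see that $F_{a,b}\cup z_2(w)$ controls $z_1(w)$, all gates of $w$, the vector $e_b+Wx_b$, and $W_h(x_{a'}-x_b)$ for every token $a'$ of $w$, including $\bos$. It also controls $g_j\cdot x_1(w)$, and hence $M_jx_1(w)$. Indeed, $\delta g_j\cdot x_1(w)$ is a rational constant, and it is irrational over $\kk(\alpha)$ unless it vanishes.

We claim that $F_a$ controls all embeddings and the effective weights of the first block. Let an admissible $\delta$ kill $F_a$. The previous paragraph applies to every $w$ not ending in $a$. Their vectors $x_1(w)$ span, so $\delta g_j=\delta M_j=0$. By (D1), $\delta(W_hx_b)=\delta(W_hx_\bos)$ for all tokens $b$. Also $\delta e_b=\gamma$ is the same vector for all ordinary $b\ne a$, so \eqref{eq:irr} holds with $x=x_b$ and $x_0=x_\bos$. One row of it involves $2d+1$ unknowns besides $W_h$ and $x_b$. By (D3) and the counting principle, some $x_b$ is generic over them. As before, $\gamma=0$ and $\delta W_h=0$, and so $\delta$ kills all embeddings.

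The level-$1$ exponents of the words not ending in $a$ have rational derivatives, because their gates are killed. Fix $b\ne a$. By Proposition~\ref{prop:rank}(b), the $\delta A_{h,k}$ are defined over a field over which $x_b$ is generic. The derivative of an exponent $(b,a',k)$ is then a polynomial in $x_b$ without constant term, so it vanishes. Since $b$ was arbitrary, the same proposition gives $\delta A_{h,k}=0$. This proves the claim.

\emph{Step 2: the neurons.} Let $w$ end in $a$. By Lemma~\ref{lem:transfer}, the embeddings and the effective weights of the first block lie in $\kk'$, and the gates of $w$ are monomials in the primed gates. Step 2 of the proof of Proposition~\ref{prop:upper} applies, with the $\alpha'_{hj}$ as indeterminates. It gives $z_1(w)=z'_1(w)$, and shows that $g_j,M_j$ agree with $g'_j,M'_j$ on $x_1(w)$. The reordering of the neurons is determined by the directions of the $c_j$, so it does not depend on $w$. Since the $x_1(w)$ span, the neurons agree.

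\emph{Step 3: values and embeddings.} The set $F_a\cup z_1(w)\subset\kk'_1$ controls the exponents and gates of $w$ at level $1$. So Lemma~\ref{lem:mix}(b) applies at this level, and gives \eqref{eq:attcomp} for every $w\in\cC$. The vectors $W'_h(x'_b-x'_{a'})$ with $b\ne a'$ are pairwise distinct, and likewise without primes. Hence $\sigma_h$ induces a permutation of the tokens of $w$ preserving multiplicities, and the image of an ordered pair of distinct tokens does not depend on $w$.

Comparing $w$ with its prefixes, this permutation can at most exchange $\bos$ with the first token $b$ of $w$. If it does, the same exchange occurs in every context containing $b$. All such contexts then start with $b$ and contain it only once, contrary to (D1). So $\sigma_h$ preserves tokens. A context with more than $\hd$ different tokens, which exists by (D3), shows that matched heads have the same image. Thus the matching of heads does not depend on $w$ either.

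Equation \eqref{eq:attcomp} now says that $W_hx_b=W'_hx'_b+\gamma_h$ for all tokens, and that $e'_b=e_b+\gamma$ for all ordinary tokens, where $\gamma=\sum_h\gamma_h$. One row of
\[
W_h\,\cN(e_b)=W'_h\,\cN(e_b+\gamma)+\gamma_h
\]
involves $2d+1$ unknowns, so it holds at a vector $e_b$ that is generic over them. If $\gamma\ne0$, the two square roots and $1$ are linearly independent over the rational functions, a contradiction. Thus $\gamma=0$. It follows that $W_h=W'_h$, $\gamma_h=0$, and all embeddings agree.

\emph{Step 4: queries and keys.} We have $\psi_{hj}-\psi_{h0}=\psi'_{h,\sigma_hj}-\psi'_{h0}$, and $\sigma_h$ preserves tokens. For an ordinary token $b$, the partial derivatives in $e_b$ therefore kill all primed level-$1$ exponents not involving $b$. By Proposition~\ref{prop:rank}(b), they kill the $A'_{h,k}$. So the ordinary embeddings are jointly generic over all $A_{h,k}$, $A'_{h,k}$ and $x_\bos$.

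Take a context of length $n\ge2$ whose last token does not occur earlier in it. Then $\sigma_hn=n$, and the quadratic part of the identity for $j=n$ gives $S_h=S'_h$. The bilinear part of the identity with $\sigma_hj=n-1$ gives $A'_{h,1}=A_{h,n-j}$. By Lemma~\ref{lem:qk}, all effective weights agree. Full-rank factorizations are unique up to a change of basis, so $\theta'$ is equivalent to $\theta$. \qed

\subsection{Proof of Theorem~\ref{thm:scalar}}\label{app:scalar}

Apply Lemma~\ref{lem:germ} to the functions
\[
\varphi_w=\frac1{p_\theta(b_w\mid w)}-1=\sum_{b\ne b_w}\eta_b(w),\qquad \eta_b(w)=e^{y_b(w)-y_{b_w}(w)} .
\]
There are more than $D$ of them, so their gradients are linearly dependent. Let $C$ index a minimal dependent set. We verify the hypotheses of Proposition~\ref{prop:upper}.

\emph{Step 1: the logits.} Let $w\in C$, and let an admissible $\delta$ kill $\varphi(C)$. We may assume that $\delta\theta$ is defined over the tower without the output gates of $w$. Then $\delta\varphi_w$ is a linear form in the indeterminates $\eta_b(w)$, so $\delta$ kills each of them. In particular, $\nabla y(C)$ and $\nabla\varphi(C\setminus\{w\})$ have the same span, of dimension $|C|-1$.

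On any $n\le m$ contexts, the last states can be moved independently by varying the $c_j$ of the last block, by Lemma~\ref{lem:free}. So the rank of their logits is the dimension of the variety of $(v-1)\times n$ matrices of rank at most $d$, which is at least $n$. It follows that $|C|>m$, and that any $m$ contexts have rank
\begin{equation}\label{eq:rho}
\rho=d(v-1+m-d)<|C| .
\end{equation}

The matrix $Y=(y(w))_{w\in C}$ is a generic point, over $\C$, of the variety of matrices of rank $d$. Since $\delta$ kills the output gates, $\delta Y$ is a constant matrix. It is tangent to this variety at the generic point, hence at every matrix of rank $d$. As $d<\min(v-1,|C|)$, this forces $\delta Y=0$. By Lemma~\ref{lem:transfer}, the logits lie in $\Lambda'$. Exponentials of distinct elements of $\Lambda'$ are linearly independent over $\C$. So $\varphi_w=\varphi'_w$ implies that $y(w)=\pi_wy'(w)$ in $\MM^v/\MM\mathbf 1$, for some permutation $\pi_w$.

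Let $\mathcal U,\mathcal U'$ be the images of $U,U'$ in this quotient. The subspace $\mathcal U'$ has transcendence degree at most $d(v-1-d)<|C|$. By the counting principle, some $x_{2L}(q)$ with $q\in C$ is generic over $U$ and $\mathcal U'$, so $\mathcal U=\pi_q\mathcal U'$. Each $x_{2L}(w)$ is generic over $U$, so $\pi_w\pi_q^{-1}$ preserves the generic subspace $\mathcal U$ and is the identity. This gives the first hypothesis.

\emph{Step 2: good contexts.} Order $C$ by length, and let $\mathcal R$ be the set of contexts redundant over their predecessors. By \eqref{eq:rho} and $m\ge d+6$,
\[
|\mathcal R|\ \ge\ |C|-m-(|C|-1-\rho)\ \ge\ vd+2d+1 .
\]
The same count for $C\setminus\{w\}$ gives more than $vd$ redundant contexts. A word is the parent of at most $v$ contexts, so these have at least $d$ distinct parents. Hence every element of $C$ that is maximal under extension is good.

If $\mathcal R$ has $2d+1$ elements with distinct parents, the last $d+1$ of them are good. Otherwise, send each non-maximal element of $\mathcal R$ to the parent of one of its shortest proper extensions in $\mathcal R$. This map is injective, so $\mathcal R$ has at most $2d$ non-maximal elements. Therefore $\mathcal R$, and hence $C$, has more than $vd$ maximal elements. Those of $C$ are good and have at least $d+1$ distinct parents. In both cases, Proposition~\ref{prop:upper} applies. \qed

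\end{document}
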